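# Monotone Submodular Top-$k$ Selection in Metric Spaces: Ratio $1-1/e-\varepsilon$ at a Quarter of the Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diversified search result should be valuable as a whole and contain no two items that are too close. A basic model asks for at most $k$ nodes, at pairwise distance at least $r$, that maximize a submodular function. This problem contains maximum independent set, so $r$ has to be relaxed. In general metrics, the best published guarantee that we know is half of the optimum at separation $r/2$.

We show that for monotone functions in any metric, separation $r/4$ suffices to obtain $1-1/e-\varepsilon$ times the optimum at separation $r$, in randomized polynomial time for fixed $\varepsilon$. No relaxation of $r$ allows a constant ratio above $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without the bound $k$, separation $r/3$ suffices.

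The main tool is a rounding theorem for arbitrary submodular functions: a vector with mass at most one on every two-hop neighborhood of a graph can be rounded to an independent set without loss. We also show that, up to boundary points, pipage rounding to independent sets is possible exactly in Shearer's region for the Lovász Local Lemma. This makes 4 the exact threshold for that technique. Whether other techniques can replace 4 by a constant in $[2,4)$ remains open.

## I. Introduction

Similarity search, recommendation and data summarization all return a short list drawn from a large collection. Two devices are commonly used to make the list diverse. A submodular objective rewards it for covering many features, and a distance constraint forbids near-duplicates. Meng and Shen [1] combined the two for attributed networks. They showed that the resulting problem is as hard as maximum independent set, and stated a guarantee that depends on the maximum degree of the conflict graph.

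The threshold $r$ is usually a modeling choice, so it is natural to ask what a constant-factor relaxation of it buys. In a metric, Fahrbach et al. [2] showed that the greedy algorithm run at separation $r/2$ obtains half of the optimum at separation $r$. With no distance constraint the optimal ratio is $1-1/e$. We know of no published ratio above $1/2$ for any constant relaxation in general metrics. The question is whether separation must cost value at all.

The usual tools do not answer it. The greedy algorithm stays at $1/2$ however far $r$ is relaxed. The continuous greedy algorithm [3] reaches $1-1/e$ fractionally, but sampling its output and discarding conflicts [4] loses a further constant factor.

In this paper we round the fractional solution with arbitrarily small loss. Each round either discards a neighborhood, or selects a node and discards a set containing its neighborhood. That set may reach far from the selected node, and we find it by a walk guided by the objective.

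Our contributions are as follows.

1. For monotone submodular functions in any metric, we obtain the optimal ratio $1-1/e-\varepsilon$ at separation $r/4$ (Theorem 3), and at separation $r/3$ when there is no cardinality bound (Theorem 4). For nonnegative functions that need not be monotone, we obtain $0.401-\varepsilon$ at separation $r/4$.
2. We prove a lossless rounding theorem for independent sets under a two-hop condition (Theorem 2). The same argument gives a local lemma whose constant is exactly one (Theorem 6).
3. We characterize pipage rounding to independent sets, up to boundary points (Theorem 5). We also show that the factor 4 is best possible both for pipage rounding and for lossless rounding of the standard ball relaxation (Theorem 7).

## II. Problem Formulation

### A. Preliminaries

Let $G$ be a graph on a set $V$ of $n$ nodes. We write $N[v]$ for the closed neighborhood of $v$, and $N^2[v]$ for the set of nodes within two hops of $v$, including $v$. For a vector $x$, let $x(A)=\sum_{v\in A}x_v$.

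A function $\varphi:2^V\to\mathbb R$ is *submodular* if the marginal gain $\varphi(T+u)-\varphi(T)$, for $u\notin T$, does not increase as $T$ grows. It is *monotone* if all marginal gains are nonnegative. Functions are given by value oracles.

For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x_v$. The *multilinear extension* of $\varphi$ is $\Phi(x)=\mathbb E\,\varphi(R(x))$. We write $F$ for the multilinear extension of $f$.

We use the following known results. Let $P\subseteq[0,1]^V$ be a down-closed polytope that contains the unit vectors and is given by polynomially many inequalities. Let $f\ge0$ be submodular. In randomized polynomial time one can find $x\in P$ with

$$\mathbb E\,F(x)\ \ge\ \alpha\cdot\max\{f(O):\mathbf 1_O\in P\}.\tag{1}$$

For monotone $f$ this holds with $\alpha=1-1/e-\varepsilon$, in time $\mathrm{poly}(n,1/\varepsilon)$ [3]. For general $f$ it holds with $\alpha=0.401$ [5].

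### B. Problem Definition

Let $diss$ be a metric on $V$. A set is *$r$-dissimilar* if its distinct members are at distance at least $r$.

**Problem 1.** *Dissimilarity Constrained Submodular Maximization.* Given a submodular $f\ge0$, a number $r>0$ and an integer $k\ge1$, compute

$$OPT=\max\{f(O): |O|\le k,\ O\text{ is $r$-dissimilar}\}.$$

The objective of [1], relevance plus attribute coverage, is monotone and submodular. We follow the direction of the distance constraint used in the proofs of [1]; its displayed problem prints the opposite sign.

**Definition 1.** An *$(\alpha,c)$-approximation* always returns an $(r/c)$-dissimilar set $S$ with $|S|\le k$, and satisfies $\mathbb E f(S)\ge\alpha\cdot OPT$.

**Example 1.** Take $k=2$ and nodes $a,a',b$, with $diss(a,b)=r/(2c)$ and the other distances equal to $r$. Let $a$ and $a'$ carry one attribute, let $b$ carry another, and let $f$ count covered attributes. The greedy algorithm may start with $a$, which excludes $b$ even at separation $r/c$. It then obtains 1, while $\{a',b\}$ obtains 2.

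### C. Connection to the Ball Relaxation

Let $B(v)=\{u:diss(u,v)<r/2\}$. An $r$-dissimilar set has at most one node in each such ball. Hence the *ball relaxation* of Addanki et al. [6],

$$P=\{x\in[0,1]^V:\ x(V)\le k,\ \ x(B(v))\le1\text{ for all }v\},$$

contains all feasible solutions.

Let $G_t$ join distinct nodes at distance less than $t$. Its independent sets are the $t$-dissimilar sets. In $G_{r/4}$ the triangle inequality gives $N^2[v]\subseteq B(v)$. So, as also observed in [7], every $x\in P$ satisfies the *two-hop condition*

$$x(N^2[v])\le1\qquad\text{for all }v.\tag{2}$$

This is the only property of the metric that our main rounding algorithm uses.

## III. Algorithms

### A. Limits on the Two Factors

We first record what cannot be achieved. The reductions are standard [1], [8].

**Theorem 1.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $(1-1/e+\varepsilon,c)$-approximation for any $c\ge1$, and no polynomial-time $(n^{\varepsilon-1},c)$-approximation for any $c<2$. This holds even for coverage functions and $k=n$.*

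*Proof.* It is NP-hard to approximate the maximum coverage by $\ell$ sets within $1-1/e+\varepsilon$ [9]. Make $\ell$ copies of the family of sets. Use distance $r/(2c)$ inside a copy and distance $r$ between copies. At separation $r$ or $r/c$, the feasible solutions are exactly those with at most one set from each copy. This gives the first claim.

It is NP-hard to approximate maximum independent set within $n^{\varepsilon-1}$ [10]. Give edges distance 1 and non-edges distance 2, and take $r=2$ and $f(S)=|S|$. For $c<2$, every $(r/c)$-dissimilar set is independent. This gives the second claim.

In both cases the output never exceeds $OPT$. Repetition therefore turns a guarantee in expectation into one with high probability, for a slightly smaller $\varepsilon$. ∎

### B. The Two-Hop Lemma

Fix a graph, a vector $x$ with positive entries satisfying (2), and an arbitrary function $g:2^V\to\mathbb R_{\ge0}$. For $W\subseteq V$ and $v\in V$, put $X=W\cup N[v]$. Call the pair $(W,v)$ *balanced* if

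$$g(X)\le g(W)+\sum_{u\in X\setminus W}x_u\,g(X\cup N[u]),\tag{3}$$

and *steep* if

$$\bigl(1-x(N^2[v]\setminus W)\bigr)\,g(X)>g(W).\tag{4}$$

In the rounding algorithm, $g(W)$ will measure the value lost by discarding $W$. A steep pair will be easy to find, and an unbalanced pair will identify a node worth selecting.

**Lemma 1.** *Given a steep pair, one can find an unbalanced pair in polynomial time with $O(n^3)$ evaluations of $g$.*

*Proof.* Let $(W,v)$ be steep. Put $X=W\cup N[v]$ and $A=X\setminus W$. For $u\in A$, put $Y_u=X\cup N[u]$ and $A_u=Y_u\setminus X$. We claim that one of the following holds:

- (i) $(W,v)$ is unbalanced;
- (ii) $(X,u)$ is unbalanced for some $u\in A$;
- (iii) $(Y_u,w)$ is steep for some $u\in A$ and $w\in A_u$.

These cases can be tested with $O(n^2)$ evaluations. In case (iii) we repeat from $(Y_u,w)$. Since $Y_u$ strictly contains $W$, this happens at most $n$ times. So the claim proves the lemma.

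Suppose that all three cases fail. Let $C=\bigcup_{u\in A}A_u$. For $u\in A$ and $w\in C$, define

$$a_u=x(A_u),\qquad b_w=x(A\cap N[w])>0.$$

Fix $u\in A$ and $w\in A_u$. The sets $A_u$ and $A\cap N[w]$ are disjoint subsets of $Y_u$. Both lie in $N^2[w]$, because $A_u\subseteq N[u]$ and $u$ is adjacent to $w$. By (2),

$$1-x(N^2[w]\setminus Y_u)\ \ge\ a_u+b_w.$$

Since $(Y_u,w)$ is not steep, $g(Y_u\cup N[w])\le g(Y_u)/(a_u+b_w)$. Since $(X,u)$ is balanced, it follows that

$$g(Y_u)\le g(X)+\sigma_u\,g(Y_u),\qquad \sigma_u=\sum_{w\in A_u}\frac{x_w}{a_u+b_w}.$$

If $A_u\ne\emptyset$, the weights $x_w/a_u$ sum to one, and

$$1-\sigma_u=\sum_{w\in A_u}\frac{x_w}{a_u}\cdot\frac{b_w}{a_u+b_w}>0.$$

Convexity of $t\mapsto1/t$ then gives

$$\frac1{1-\sigma_u}\le\sum_{w\in A_u}\frac{x_w}{a_u}\cdot\frac{a_u+b_w}{b_w}=1+\sum_{w\in A_u}\frac{x_w}{b_w}.$$

Therefore

$$g(Y_u)\le\Bigl(1+\sum_{w\in A_u}\frac{x_w}{b_w}\Bigr)g(X).\tag{5}$$

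If $A_u=\emptyset$, then $Y_u=X$ and (5) also holds.

A node $w\in C$ belongs to $A_u$ exactly when $u\in A\cap N[w]$. Exchanging the order of summation gives

$$\sum_{u\in A}x_u\sum_{w\in A_u}\frac{x_w}{b_w}=\sum_{w\in C}\frac{x_w}{b_w}\,b_w=x(C).$$

Since $(W,v)$ is balanced, substituting (5) into (3) yields

$$g(X)\le g(W)+\bigl(x(A)+x(C)\bigr)g(X).$$

But $A$ and $C$ are disjoint subsets of $N^2[v]\setminus W$. This contradicts (4). ∎

### C. The Rounding Algorithm

Let $\varphi$ be any submodular function, possibly negative and non-monotone. Put

$$M=\max_v\max\bigl\{|\varphi(\{v\})-\varphi(\emptyset)|,\ |\varphi(V)-\varphi(V-v)|\bigr\}.$$

By submodularity, every marginal gain lies in $[-M,M]$. We assume $M>0$, since otherwise $\varphi$ is constant.

The algorithm keeps an independent set $S$ and a set $U$ of undecided nodes. No node of $U$ is in $S$ or adjacent to $S$. Within a round, neighborhoods are taken in $G[U]$, which preserves (2). Let $R=R(x)\cap U$. For $W\subseteq U$ and $u\in W$, define

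$$h(W)=\mathbb E\,\varphi\bigl(S\cup(R\setminus W)\bigr),\qquad h_u(W)=\mathbb E\,\varphi\bigl(S\cup\{u\}\cup(R\setminus W)\bigr),$$

$$L(W)=h(\emptyset)-h(W),\qquad \partial_u(W)=h_u(W)-h(W).$$

Thus $h(\emptyset)$ is the *current value*, and $L(W)$ is the loss from discarding $W$. The value after selecting $u$ and discarding the rest of $W$ is $h_u(W)$.

We estimate these quantities by sampling. The estimate $\hat L(W)$ is drawn when first needed and is stored for the rest of the round. We set $\hat L(\emptyset)=0$ and $g(W)=\max\{\hat L(W),0\}$.

---

**Algorithm 1: Two-Hop Rounding**

**Input:** a graph $G$, a vector $x$ satisfying (2), a submodular $\varphi$, and $\delta\in(0,1)$

**Output:** an independent set $S$

1. Let $\gamma=\delta/(4n)$. Replace $x_v$ by $0$ if $x_v<2\gamma$, and by $(1-\gamma)x_v$ otherwise.
2. Set $S\leftarrow\emptyset$ and $U\leftarrow\{v:x_v>0\}$.
3. While $U\neq\emptyset$, take any $v_0\in U$ and do one of the following.
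   - (a) If $g(N[v_0])=0$, remove $N[v_0]$ from $U$.
   - (b) Otherwise, apply Lemma 1 to $(\emptyset,v_0)$ to obtain an unbalanced pair $(W,v)$, and put $X=W\cup N[v]$. Choose $u\in X\setminus W$ with the largest estimate of $h_u(X\cup N[u])$. Add $u$ to $S$ and remove $X\cup N[u]$ from $U$.
4. Return $S$.

---

**Lemma 2.** *Let $\eta>0$. If all estimates in a round have error at most $\eta$, then the round lowers the current value by at most $5\eta/\gamma$.*

*Proof.* In case (a), the loss is $L(N[v_0])\le\eta$.

Consider case (b). After step 1 the inequalities (2) are strict. Since $g(\emptyset)=0<g(N[v_0])$, the pair $(\emptyset,v_0)$ is steep, and Lemma 1 applies. Let $A=X\setminus W$ and $Y_u=X\cup N[u]$. The set $A$ is nonempty, since otherwise (3) would hold.

By submodularity, the gain from adding $R\cap A$ to $S\cup(R\setminus X)$ is at most the sum of the individual gains. Moreover, $R\cap A$ is independent of $R\setminus X$. Hence

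$$L(X)-L(W)\le\sum_{u\in A}x_u\,\partial_u(X).\tag{6}$$

Submodularity also gives

$$\partial_u(X)\le\partial_u(Y_u)=L(Y_u)+h_u(Y_u)-h(\emptyset).$$

Combining the two inequalities,

$$\sum_{u\in A}x_u\bigl(h_u(Y_u)-h(\emptyset)\bigr)\ \ge\ L(X)-L(W)-\sum_{u\in A}x_uL(Y_u).\tag{7}$$

Because $(W,v)$ is unbalanced, $g(X)>0$, and so $L(X)\ge g(X)-\eta$. Also $L\le g+\eta$ on every evaluated set, and $x(A)\le1$. The failure of (3) therefore makes the right side of (7) greater than $-3\eta$.

Every remaining coordinate is at least $\gamma$, so $x(A)\ge\gamma$. Thus some $u\in A$ has $h_u(Y_u)\ge h(\emptyset)-3\eta/\gamma$. Choosing $u$ by its estimate loses at most another $2\eta$. ∎

**Theorem 2.** *Let $G$ be any graph, let $x\in[0,1]^V$ satisfy (2), and let $\varphi$ be any submodular function. Then some independent set $S$ has $\varphi(S)\ge\Phi(x)$. In time $\mathrm{poly}(n,1/\delta)$, Algorithm 1 returns an independent set that, with probability at least $1-\delta$, has value at least $\Phi(x)-\delta M$.*

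*Proof.* Whenever a node is selected, its undecided neighbors are removed. So $S$ is independent. Each round shrinks $U$, so there are at most $n$ rounds. Neither fact depends on the accuracy of the estimates, because Lemma 1 holds for every nonnegative $g$.

Step 1 changes each coordinate by at most $2\gamma$. It therefore changes $\Phi$ by at most $2\gamma nM=\delta M/2$. Take $\eta=\delta\gamma M/(10n)$. If all estimates have error at most $\eta$, then by Lemma 2 the rounds lose at most $\delta M/2$ in total. At the end, the current value is $\varphi(S)$.

The algorithm uses $O(n^4)$ estimates, each of a random variable whose range has length at most $2nM$. By Hoeffding's inequality, $O((nM/\eta)^2\log(2n/\delta))$ fresh samples per estimate make all of them accurate with probability at least $1-\delta$. This number is polynomial in $n$ and $1/\delta$.

There are finitely many independent sets, so letting $\delta\to0$ proves the existence statement. ∎

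### D. The Top-$k$ Algorithm

Algorithm 1 does not control $|S|$. However, it accepts non-monotone functions, so we can put the cardinality bound into the objective as a convex penalty.

---

**Algorithm 2: Diversified Top-$k$**

**Input:** an instance of Problem 1 and $\varepsilon\in(0,1/2)$

**Output:** an $(r/4)$-dissimilar set of at most $k$ nodes

1. If $k<1/\varepsilon^2$, return an optimal solution found by enumeration.
2. Find $x$ in the ball relaxation $P$ satisfying (1).
3. Let $\tau$ be a sample mean of $f(R(x))$, and define $\varphi(T)=f(T)-\frac{\tau}{k}\max\{|T|-k,0\}$.
4. Obtain $S$ by running Algorithm 1 on $G_{r/4}$, $x$ and $\varphi$, with $\delta=\varepsilon/(2n)$.
5. While $|S|>k$, remove a node $s$ minimizing $f(S)-f(S-s)$. Return $S$.

---

**Theorem 3.** *In every metric, Problem 1 has a randomized $(1-1/e-\varepsilon,\,4)$-approximation for monotone $f$, and a randomized $(0.401-\varepsilon,\,4)$-approximation for general nonnegative submodular $f$. Both run in polynomial time for every fixed $\varepsilon>0$.*

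*Proof.* The output is independent in $G_{r/4}$ and has at most $k$ nodes. For its value, we may assume $k\ge1/\varepsilon^2$. Condition on $x$.

The empty set and all singletons are feasible, so submodularity gives $0\le f\le n\cdot OPT$. With $\mathrm{poly}(n,1/\varepsilon)$ samples, we therefore have $|\tau-F(x)|\le\varepsilon\,OPT$ with probability at least $1-\varepsilon$. Assume that this holds.

The negative of a convex function of $|T|$ is submodular, so $\varphi$ is submodular. Its parameter $M$ is at most $2n\cdot OPT$. The variable $Z=|R(x)|$ has mean and variance at most $k$. Hence

$$\mathbb E\max\{Z-k,0\}\le\tfrac12\,\mathbb E|Z-\mathbb EZ|\le\tfrac12\sqrt k .$$

It follows that

$$\Phi(x)\ge F(x)-\varepsilon\tau/2\ge(1-\varepsilon)F(x)-\varepsilon\,OPT.$$

By Theorem 2, except with probability at most $\varepsilon$, step 4 returns a set with

$$\varphi(S)\ge\beta:=(1-\varepsilon)F(x)-2\varepsilon\,OPT.$$

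Note that $\beta\le\tau$. If $|S|\le k$, then $f(S)=\varphi(S)\ge\beta$. Otherwise,

$$f(S)\ge\beta+\frac{\tau}{k}(|S|-k)\ge\frac{\beta|S|}{k}.$$

By submodularity, $\sum_{s\in S}(f(S)-f(S-s))\le f(S)-f(\emptyset)\le f(S)$. So no removal in step 5 decreases $f(S)/|S|$, and the final set again has value at least $\beta$.

Since $f\ge0$, the expected value given $x$ is at least $(1-2\varepsilon)\beta$. Averaging over $x$ and using (1) gives $(\alpha-O(\varepsilon))OPT$. Rescaling $\varepsilon$ proves the guarantees.

Step 1 takes time $n^{O(1/\varepsilon^2)}$ and is used only for small $k$. The other steps take time $\mathrm{poly}(n,1/\varepsilon)$. ∎

Two remarks connect Theorem 3 to the setting of [1].

*Exactly $k$ nodes.* Suppose that $f$ is monotone and an $r$-dissimilar set $O$ of size $k$ exists. Each ball $B(s)$ contains at most one node of $O$. So while $|S|<k$, some node is at distance at least $r/2$ from all of $S$, and adding any such node loses nothing.

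*Non-metric scores.* For an arbitrary conflict graph, apply the theorem with $r=5$ to the hop distance capped at 5. The output is conflict-free, and it competes with the best set of at most $k$ nodes that are pairwise at least five hops apart.

### E. The Algorithm without a Cardinality Bound

With no penalty term, monotonicity allows a weaker condition than (2).

**Theorem 4.** *In every metric, Problem 1 with monotone $f$ and $k=n$ has a randomized $(1-1/e-\varepsilon,\,3)$-approximation running in time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Work in $G_{r/3}$. If $u\in N[v]$, any two nodes of $N[u]\cup N[v]$ are at distance less than $r$. Hence all feasible solutions satisfy

$$x(N[u]\cup N[v])\le1\qquad\text{for all }v\text{ and all }u\in N[v].\tag{8}$$

Find $x$ in this polytope by (1). Use steps 1 and 2 of Algorithm 1 and the notation of Section III-C, with $\varphi=f$ and $\delta=\varepsilon$. In each round put

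$$m_u=x(N[u]),\qquad p_u=\partial_u(N[u]).$$

Select a node $v\in U$ maximizing $p_v/m_v$, and remove $N[v]$ from $U$. We show that this does not lower the current value.

Let $u\in N[v]$. By (8) and the union bound, $R$ avoids $N[v]\setminus N[u]$ with probability at least $m_u$. Conditioned on that event, the expected marginal gain of $u$ over $S\cup(R\setminus N[u])$ is $\partial_u(N[u]\cup N[v])\ge\partial_u(N[v])$. Off that event, the gain is nonnegative. Thus $p_u\ge m_u\,\partial_u(N[v])$.

Inequality (6), with $W=\emptyset$ and $X=N[v]$, now gives

$$L(N[v])\le\sum_{u\in N[v]}x_u\frac{p_u}{m_u}\le m_v\cdot\frac{p_v}{m_v}=p_v .$$

The new value is $h(\emptyset)-L(N[v])+p_v\ge h(\emptyset)$.

If each $p_u$ is estimated within $\eta$, the selected ratio is within $2\eta/\gamma$ of the maximum. Since $m_v\le1$, the round then loses at most $2\eta/\gamma$. The sampling analysis of Theorem 2 applies, and here $M\le OPT$. So $f(S)\ge F(x)-\varepsilon\,OPT$ with probability at least $1-\varepsilon$. Averaging and rescaling $\varepsilon$ completes the proof. ∎

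## IV. Results and Analysis

We now explain where the factor 4 comes from.

### A. Comparison with Pipage Rounding

A *pipage step* takes a segment in $[0,1]^V$ through $x$ with direction $a\mathbf e_u-b\mathbf e_v$, where $a,b\ge0$. It moves to one of the two endpoints at random, keeping the mean equal to $x$. Multilinear extensions of submodular functions are convex in these directions, which is why such steps are the standard tool for lossless rounding [3], [11].

Call $x$ *pipage-roundable* in $G$ if some adaptive sequence of boundedly many pipage steps always ends at the indicator vector of an independent set. No bound on computation is imposed.

For $U\subseteq V$, Shearer's polynomial [12] is

$$q_U(x)=\sum_{I\subseteq U\text{ independent}}(-1)^{|I|}\prod_{v\in I}x_v.$$

For $u\in U$ it satisfies

$$q_U=q_{U-u}-x_u\,q_{U\setminus N[u]}.\tag{9}$$

Consequently, if $x\ge0$ and all $q_U(x)$ are nonnegative, then $q_U(x)$ does not increase as $U$ grows.

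**Theorem 5.** *Let $x\in[0,1]^V$. If $q_U(x)>0$ for all $U$, then $x$ is pipage-roundable. If $x$ is pipage-roundable, then $q_U(x)\ge0$ for all $U$.*

*Proof.* Suppose that all $q_U(x)$ are positive, and let $u,v$ be adjacent nodes with $x_u,x_v>0$. Put $a=q_{V\setminus N[v]}(x)$ and $b=q_{V\setminus N[u]}(x)$. These numbers are positive and do not depend on $x_u$ or $x_v$. Since

$$q_V=q_{V\setminus\{u,v\}}-b\,x_u-a\,x_v,$$

the polynomial $q_V$ is constant in the direction $a\mathbf e_u-b\mathbf e_v$.

Take the segment in this direction whose endpoints have $u$-coordinate zero and $v$-coordinate zero, respectively. On it, $\min_Uq_U$ is continuous, and whenever it is nonnegative it equals the positive constant $q_V(x)$. So it never vanishes, and it stays positive. In particular $q_{\{u\}}$ and $q_{\{v\}}$ stay positive, so the segment lies in $[0,1]^V$.

This step shrinks the support and keeps every $q_U$ positive. Repeat it until the support is independent, and then round the coordinates one at a time.

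For the converse, let $Q$ be the set of points of $[0,1]^V$ where all $q_U$ are nonnegative. If $S$ is independent, then $q_U(\mathbf 1_S)$ equals 1 when $S\cap U=\emptyset$ and 0 otherwise. So $\mathbf 1_S\in Q$.

Consider a pipage segment $x+t(a\mathbf e_u-b\mathbf e_v)$ with both endpoints in $Q$. On it, $q_U$ is affine in $t$ unless $u,v$ are distinct nonadjacent members of $U$. In that case it is quadratic, with leading coefficient

$$-ab\,q_{U\setminus(N[u]\cup N[v])}.$$

The last factor is constant on the segment and nonnegative at its endpoints. Thus every $q_U$ is concave on the segment, and the whole segment lies in $Q$. Backward induction over the steps gives $x\in Q$. ∎

### B. A Local Lemma with Constant One

**Theorem 6.** *If $x\ge0$ and $x(N^2[v])<1$ for all $v$, then $q_U(x)>0$ for all $U$.*

*Proof.* Delete the nodes with $x_v=0$. Suppose that the conclusion fails, and replace $x$ by $tx$ for the least $t\in(0,1]$ with $\min_Uq_U(tx)=0$. Then all $q_U(x)$ are nonnegative and $q_V(x)=0$.

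The function $g(W)=q_{V\setminus W}(x)$ is nonnegative and nondecreasing. For $W\subseteq W'\subseteq X$ and $u\in X\setminus W'$, identity (9) gives

$$g(W'+u)-g(W')=x_u\,g(W'\cup N[u])\le x_u\,g(X\cup N[u]).$$

Adding the nodes of $X\setminus W$ one at a time shows that every pair is balanced. By Lemma 1, no pair is steep. Hence $g(W\cup N[v])>0$ implies $g(W)>0$. Starting from $g(V)=1$, downward induction gives $q_V(x)=g(\emptyset)>0$, a contradiction. ∎

Shearer's theorem [12] says that events with dependency graph $G$ and probabilities $x_v$ can all be avoided with positive probability if every $q_U(x)$ is positive. Theorem 6 thus gives a local form of the union bound: *it suffices that the probabilities within two hops of each event sum to less than one.* The constant cannot be raised, as a clique of events that partition the probability space shows.

### C. Case Study: Factors below Four

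**Theorem 7.**

- *(a) In every metric, $(1-\varepsilon)x$ is pipage-roundable in $G_{r/4}$ for all $x\in P$ and $\varepsilon\in(0,1)$.*
- *(b) For $1\le c<4$, there are a metric and a convex combination $x$ of $r$-dissimilar sets such that not even $0.9x$ is pipage-roundable in $G_{r/c}$.*
- *(c) For $1\le c<4$, there are a metric, a point $x\in P$ and a coverage function $f$ such that every $(r/c)$-dissimilar set has value at most $0.9F(x)$, where $F(x)>0$.*

*Proof.* Part (a) follows from (2) and Theorems 5 and 6. For the other parts, take the hop metric of a graph $H$, with $r=4$ and $k=n$. Since $r/c>1$, every $(r/c)$-dissimilar set is independent in $H$.

For (b), let $H=T_j$ be the complete binary tree of height $j$. Working from the root, assign labels in $\{0,1,2\}$ so that the neighbors of each node have distinct labels. Two nodes with the same label and the same depth parity are at an even distance other than 2, hence at least 4. So the tree splits into six $r$-dissimilar sets, whose average is the constant vector $x=1/6$.

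Let $p=0.9/6=0.15$, and let $z_j$ be Shearer's polynomial of $T_j$ at the constant vector $p$. By (9),

$$z_j=z_{j-1}^2-p\,z_{j-2}^4,\qquad z_{-1}=z_{-2}=1.$$

Suppose that all $z_j$ are positive. The ratios $\rho_j=z_j/z_{j-1}^2$ satisfy $\rho_{-1}=1$ and $\rho_j=1-p/\rho_{j-1}^2$. They decrease and stay above $\sqrt p$. Their limit satisfies $\rho^2(1-\rho)=p$, which is impossible because $\rho^2(1-\rho)\le4/27<p$.

So there is a first $j$ with $z_j\le0$. If $z_j=0$, then $z_{j+1}<0$. In either case some tree has a negative polynomial, and Theorem 5 proves (b).

For (c), let $H$ be the four-cycle and let $x$ be the constant vector $1/3$. Each ball $B(v)$ has three nodes, so $x\in P$. Let $f$ count the sides of the bipartition that a set meets. Independent sets have value at most 1, while $F(x)=2(1-4/9)=10/9$. ∎

Theorem 7 limits these two methods. It is not a hardness result for Problem 1.

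## V. Related Work

Submodular utility has been combined with distance in several ways. Borodin et al. [13] add the sum of pairwise distances to the objective. Fahrbach et al. [2] add the minimum distance, and their greedy subroutine is the closest earlier algorithm for Problem 1. Theorem 3 raises its ratio to the optimal one, at the price of separation $r/4$ in place of $r/2$.

The ball relaxation comes from fair max-min diversification [6]. Mestre, Trinh and Wirth [7] use its two-hop consequence in a Haxell-type augmentation that meets group quotas exactly, in time exponential in $k$. They also show that 4 is the exact factor for that purpose, and the four-cycle in Theorem 7(c) is a building block of their example. Their problem has no submodular objective.

Pipage rounding is due to Ageev and Sviridenko [11], and its use for submodular functions is due to Calinescu et al. [3]. For constraints beyond matroids, contention resolution [4] rounds with a multiplicative loss. Chekuri and Quanrud [14] apply it to independent sets in graph classes that include interval and disk graphs, with no relaxation of the constraint. The selection rule in Theorem 4 resembles the greedy rules for weighted independent sets in [15].

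The polynomials $q_U$, their monotonicity and the tree threshold $4/27$ go back to Shearer [12]; see also Scott and Sokal [16]. Lemma 1 follows the ratio induction familiar from proofs of the local lemma, but takes two steps at once. Harvey, Srivastava and Vondrák [17] prove Shearer's lemma in the variable model by rounding along directions in which $q_V$ is linear. The first half of Theorem 5 adapts that idea to pipage steps along edges.

## VI. Conclusion

In any metric, a monotone submodular function can be maximized over $k$ well-separated nodes with the same ratio $1-1/e-\varepsilon$ as with no distance constraint, provided that the separation is relaxed from $r$ to $r/4$. This follows from a lossless rounding theorem whose two-hop hypothesis is also a local lemma condition. The ratio is optimal, and the factor 4 is optimal for pipage rounding and for lossless rounding of the ball relaxation.

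We have not determined the smallest factor at which an arbitrary polynomial-time algorithm can approach $1-1/e$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it lies between 2 and 4 with a cardinality bound, and between 2 and 3 without one.
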